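# A Short Proof of the Limit Theorem for the Kernel Conditional Hazard Estimate with Quasi-Associated Functional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the asymptotic normality, stated by Belguerna, Rassoul, Daoudi, Chikr Elmezouar and Alshahrani, of the kernel estimate of a conditional hazard function with a Hilbert-valued covariate. The data are stationary and quasi-associated, with exponentially decaying covariances, and the bandwidths undersmooth. The distribution function of the estimate is reduced to the sign of one sum, whose characteristic function is factorized term by term. No blocks and no separate study of the denominator are needed. The same sum gives the almost complete convergence rate. The printed hypotheses need correction: we make explicit a bound on pairs of observations and the bias and tail conditions that the original argument uses. We also treat kernels with a jump, provided the small ball function is Hölder continuous. Examples show that the pair, bias and Hölder conditions cannot simply be omitted.

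**Keywords:** conditional hazard function; kernel estimate; quasi-association; functional data; central limit theorem

**MSC:** 60F05; 62G05; 62G20

## 1. Introduction

When a lifetime is recorded together with a curve, the conditional hazard function describes how the instantaneous risk depends on that curve. Kernel methods for such covariates are developed by Ferraty and Vieu [2]. Ferraty, Mas and Vieu [3] identified the constants in the limit laws, and Ferraty, Rabhi and Vieu [4] studied the hazard estimate.

Quasi-association, introduced by Bulinski and Suquet [5], bounds the covariances of Lipschitz functions of the data by those of the coordinates. For quasi-associated functional data, Douge [6] obtained asymptotic normality of the regression estimate, and Daoudi and Mechab [7] treated the conditional distribution function.

Belguerna et al. [1] state the corresponding limit theorem for the hazard estimate (their Theorem 2), along with a convergence rate (their Theorem 1). They split the error into three parts, expand the variances and the covariance of the sums involved, and apply Doob's big and small blocks to the numerator. For the rate they use the exponential inequality of Kallabis and Neumann [8].

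Blocks are known to be avoidable for linear kernel statistics. Coulon-Prieur and Doukhan [9], Bardet, Doukhan, Lang and Ragache [10] and Neumann [11] use versions of Lindeberg's method instead. The closest work to ours is [10], whose Lemma 3 reduces normality to a sum of covariances of complex exponentials, with an application to density estimation. Used on the hazard estimate in the usual way, it would settle the numerator and leave the denominator to be analysed.

We remove that step as well. As in Fieller's treatment of ratios [12], we clear the denominator inside the event whose probability is wanted. One sum of uncentred terms remains. We compare its characteristic function with the independent one by the telescoping inequality of Newman [13] and [10], separating near from distant indices as is customary in that literature. These devices are not new; the contribution is the proof that results from combining them. It needs the first two moments of one term, a bound on pairs, and one use of quasi-association. It never computes the variance of a sum, and its only limit theorem is Lévy's continuity theorem.

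The statement in [1] cannot be proved exactly as printed. Some of its hypotheses are contradictory, and it is false if one only corrects the misprints. We prove it, with the same centring, normalization and variance and for all the bandwidths allowed in [1], after adding pair, bias and tail conditions that the argument of [1] uses without listing them. For kernels with a jump, which that argument does not reach, we also assume a Hölder small ball function.

Section 2 describes the model. Section 3 gives the assumptions, compares them with those of [1], and proves the two theorems. Section 4 contains the counterexamples and Section 5 concludes. The lemmas are proved in Appendices A and B.

## 2. The Model

Let $Z_i=(S_i,T_i)$ be a strictly stationary sequence in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space with distance $d$ and orthonormal basis $(e^k)_{k\ge1}$. Fix $s\in\mathcal H$, a neighbourhood $\mathcal N_s$ of $s$, a compact set $\mathcal S\subset\mathbb R$ and an interior point $t$ of $\mathcal S$.

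For $s'\in\mathcal N_s$, the conditional distribution function $G^{s'}$ of $T_1$ given $S_1=s'$ is assumed to be of class $C^3$, with density $g^{s'}$. We suppose $G^s(t)<1$ and estimate
$$\lambda=\lambda^s(t)=\frac{g^s(t)}{1-G^s(t)}.$$

Take a kernel $K$, a distribution function $H$, and bandwidths $\theta_K$ and $h=\theta_H$ depending on $n$. Put
$$K_i=K\Big(\frac{d(s,S_i)}{\theta_K}\Big),\qquad H_i=H\Big(\frac{t-T_i}{h}\Big),\qquad H_i'=H'\Big(\frac{t-T_i}{h}\Big).$$
The estimate defined by equations (4) and (5) of [1] is
$$\widehat\lambda=\frac{\sum_{i=1}^nK_iH_i'}{hD_n},\qquad D_n=\sum_{i=1}^nK_i(1-H_i).$$
When $D_n=0$ it may be given any value.

Write $Z_i^0=T_i$, $Z_i^k=\langle S_i,e^k\rangle$ for $k\geq1$, and $\chi_{i,j}=\sum_{k,l\ge0}|\operatorname{Cov}(Z_i^k,Z_j^l)|$.

**Definition 1.** The sequence $(Z_i)$ is *quasi-associated* if, for all disjoint finite sets $I,J$ and all bounded Lipschitz functions $f_1,f_2$,
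$$\big|\operatorname{Cov}\big(f_1(Z_i,i\in I),f_2(Z_j,j\in J)\big)\big|\le \operatorname{Lip}(f_1)\operatorname{Lip}(f_2)\sum_{i\in I}\sum_{j\in J}\chi_{i,j}.\tag{1}$$

Lipschitz constants refer to the sum of the distances in the separate arguments. If (1) is required only for functions of finitely many coordinates, the general case follows by projection and bounded convergence.

## 3. Main Results

### 3.1. Assumptions

The letter $C$ denotes constants independent of $n$, and inequalities are meant for large $n$. Let
$$\phi_s(r)=\mathbb P(d(s,S_1)<r),\qquad \phi=\phi_s(\theta_K),\qquad c_n=(nh\phi)^{-1/2}.$$

**(H1)** The function $\phi_s$ is positive on $(0,\infty)$ and differentiable at $0$. For $u\in[0,1]$, $\phi_s(ur)/\phi_s(r)\to\beta_s(u)$ as $r\to0$.

**(H2)** There are $\gamma_1,\gamma_2>0$ such that, for $F=g$ and $F=G$, on $\mathcal N_s\times\mathcal S$,
$$|F^{s_1}(t_1)-F^{s_2}(t_2)|\le C\big(d(s_1,s_2)^{\gamma_1}+|t_1-t_2|^{\gamma_2}\big).$$

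**(H3)** The density $H'$ is even, bounded and Lipschitz, and $\int v^2H'(v)\,dv<\infty$. Either $H'(v)=O(|v|^{-3})$, or the densities $g^{s'}$, $s'\in\mathcal N_s$, are uniformly bounded.

**(H4)** The kernel $K\ge0$ is Lipschitz on $[0,1]$ and zero elsewhere, and $\omega_1>0$, where
$$\omega_q=K^q(1)-\int_0^1(K^q)'(u)\beta_s(u)\,du,\qquad q=1,2.$$
If $K(1)>0$, then $\phi_s$ is Hölder continuous on some interval $[0,r_0]$.

**(H5)** The sequence $(Z_i)$ is quasi-associated, and $\chi_{i,j}\le Ce^{-a|i-j|}$ for $i\neq j$, with $a>0$.

**(H6)** Uniformly in $i\ne j$:

- (i) $\mathbb P\big(d(s,S_i)<\theta_K,\ d(s,S_j)<\theta_K\big)=O(\phi^2)$;
- (ii) $\mathbb E[K_iK_jH_i'H_j']=o(h\phi/\log n)$.

**(H7)** $\log^3n/(nh\phi)\to0$ and $(h^2+\theta_K)\sqrt{n\phi}\to0$.

**(H8)** Put $F_r(\cdot)=\mathbb E[F^{S_1}(\cdot)\mid d(s,S_1)=r]$. Either $\gamma_1\ge3/4$, or, for $F=g$ and $F=G$, uniformly for small $r$ and $z$,
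$$F_r(t)-F^s(t)=O(r),\qquad F_r(t+z)+F_r(t-z)-2F_r(t)=O(z^2).$$

### 3.2. Comments on the Assumptions

We first record three consequences of (H1) and (H7):
$$\phi=o(n^{-1/3}),\qquad h^{-1}+\theta_K^{-1}=O(n),\qquad h^2+\theta_K^{3/4}=o(c_n).\tag{2}$$
Indeed, $nh\phi\to\infty$ and $nh^4\phi\to0$ give $h\to0$, hence $n\phi\to\infty$ and $\theta_K\to0$. Since $\phi_s(0)=0$, (H1) gives $\phi\le C\theta_K$. Thus $n\phi^3\le Cn\phi\theta_K^2\to0$, $\theta_K^{-1}\le C/\phi\le Cn$ and $h^{-1}\le n$. The last claim follows from $h^{1/2}\theta_K^{3/4}\le h^2+\theta_K$.

Assumptions (H1), (H2), (H5) and (H7) are implied by their namesakes in [1], where $\log^5n$ appears in place of $\log^3n$. The other differences are as follows.

*Misprints.* In [1], evenness is required of $H$; we require it of $H'$. Its (H6) equates a pair probability with a single one, which would force $\phi=O(\phi^2)$; we keep only the final bound.

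*Pairs.* Condition (H6)(ii) is not listed in [1], but its display (A12) uses the stronger bound $O(h^2\phi^2)$. The condition holds if the conditional density of $T_i$ given $(S_i,S_j)$ is uniformly bounded, for the expectation is then $O(h\phi^2)$. By (2), it also follows from (H6)(i) alone whenever $h\ge n^{-1/3}\log n$. Example 1 shows that it cannot be omitted in general.

*Bias.* Theorem 2 of [1] lists only (H1)–(H7), but its proof invokes Lemma 2 of [1], which assumes that paper's (H8). That lemma involves $\int v^2H'$, and it integrates a Taylor expansion over the whole line with a remainder uniform in the covariate. The second alternative in our (H8) is what we retain of that hypothesis and expansion. The tail conditions in (H3) justify the integration; they hold for every compactly supported $H'$. The alternative $\gamma_1\ge3/4$ needs no differentiability in $r$, and Example 2 shows that $3/4$ cannot be lowered.

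*The kernel.* In [1], $K$ is required to be Lipschitz, but also to be bounded below on $[0,1]$ and zero outside. These requirements conflict. The proof there applies (1) with $\operatorname{Lip}(K)$, which needs $K(1)=0$, and the simulations use such a kernel. We cover that case, assuming $\omega_1>0$ so that the limit variance is defined. We also cover $K(1)>0$ when $\phi_s$ is Hölder continuous. Example 3 shows that a jump kernel needs some such condition.

### 3.3. Main Results

Both theorems rest on one observation. Let $(x_n)$ be a real sequence with $x_nc_n\to0$, and put $y=\lambda+x_nc_n$. Define
$$X_i=c_nK_i\{H_i'-hy(1-H_i)\},\qquad V_j=X_1+\dots+X_j,$$
with $V_j=0$ for $j\le0$.

If $D_n>0$, then $V_n=c_nhD_n(\widehat\lambda-y)$. If $D_n=0$, every $i$ with $K_i>0$ has $H_i=1$. This is the maximum of $H$, so $H_i'=0$, and therefore $V_n=0$. In all cases,
$$\{V_n<0\}\subset\{\widehat\lambda\le\lambda+x_nc_n\}\subset\{V_n\le0\}.\tag{3}$$

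Put
$$\kappa=\omega_1(1-G^s(t)),\qquad \nu=\omega_2\,g^s(t)\int H'(v)^2dv.$$
The lemmas below assume (H1)–(H8).

**Lemma 1.** *We have $|X_i|\le Cc_n$ and*

- (a) $n\mathbb EX_1=-(\kappa+o(1))x_n+o(1)$;
- (b) $n\mathbb EX_1^2\to\nu$;
- (c) $\Delta_n:=\max_{i\ne j}\mathbb E|X_iX_j|+(\mathbb E|X_1|)^2=o\big(1/(n\log n)\big)$.

**Lemma 2.** *For each $B>0$ there is a positive integer $m=O(\log n)$ with the following property. Let $I,J\subset\{1,\dots,n\}$ satisfy $\min J-\max I\ge m$. Let $f_1,f_2$ be functions on $[-1,1]^I$ and $[-1,1]^J$ whose supremum norms and Lipschitz constants are at most $M$. Then*
$$\big|\operatorname{Cov}\big(f_1(X_i,i\in I),f_2(X_j,j\in J)\big)\big|\le CM^2n^{-B}.$$

#### 3.3.1. Almost Complete Consistency

**Theorem 1.** *Under (H1)–(H8),*
$$\widehat\lambda-\lambda=O_{a.co.}\Big(\sqrt{\frac{\log n}{n\theta_H\phi_s(\theta_K)}}\Big).$$
*That is, $\sum_n\mathbb P\big(|\widehat\lambda-\lambda|>Ac_n\sqrt{\log n}\big)<\infty$ for some constant $A$.*

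The extra term $O(\theta_H^2+\theta_K)$ in [1] is absorbed, by (2). The proof uses one more lemma, which is not needed for Theorem 2.

**Lemma 3.** *With $b=2\nu+3$, we have $\mathbb P\big(|V_n-\mathbb EV_n|\ge b\sqrt{\log n}\big)=O(n^{-2})$.*

**Proof of Theorem 1.** Take $A=(b+1)/\kappa$ and $x_n=\pm A\sqrt{\log n}$. By Lemma 1(a), $\mathbb EV_n=\mp(b+1+o(1))\sqrt{\log n}$. By (3), the event $\{\widehat\lambda-\lambda>Ac_n\sqrt{\log n}\}$ forces $V_n\ge0$ for the upper sign. The event $\{\widehat\lambda-\lambda<-Ac_n\sqrt{\log n}\}$ forces $V_n\le0$ for the lower sign. Each has probability $O(n^{-2})$ by Lemma 3. ∎

#### 3.3.2. Asymptotic Normality

**Theorem 2.** *Under (H1)–(H8), if $g^s(t)>0$, then*
$$\sqrt{n\theta_H\phi_s(\theta_K)}\,\big(\widehat\lambda-\lambda\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2),\qquad \sigma^2=\frac{\nu}{\kappa^2}=\frac{\omega_2\,\lambda^s(t)}{\omega_1^2(1-G^s(t))}\int H'(v)^2dv.$$

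**Proof of Theorem 2.** Fix real numbers $x$ and $u$, and take $x_n=x$. Put $\psi=\mathbb Ee^{\mathrm iuX_1}$. For complex variables, write $\operatorname{Cov}(U,U')=\mathbb E[UU']-\mathbb EU\,\mathbb EU'$. Since $|\psi|\le1$, telescoping gives
$$\big|\mathbb Ee^{\mathrm iuV_n}-\psi^n\big|\le\sum_{j=1}^n\big|\operatorname{Cov}(e^{\mathrm iuV_{j-1}},e^{\mathrm iuX_j})\big|.\tag{4}$$
Take $m$ from Lemma 2 with $B=2$. The $j$th covariance equals
$$\operatorname{Cov}\big(e^{\mathrm iuV_{j-m}},e^{\mathrm iuX_j}\big)+\operatorname{Cov}\big(e^{\mathrm iuV_{j-1}}-e^{\mathrm iuV_{j-m}},\,e^{\mathrm iuX_j}-1\big).$$
The first term is $O(n^{-2})$, by Lemma 2 applied to real and imaginary parts. In the second, the two arguments are bounded in modulus by $|u|\sum_{j-m<i<j}|X_i|$ and $|uX_j|$. So that term is at most $u^2m\Delta_n=o(1/n)$ in modulus, by Lemma 1(c). Hence (4) tends to $0$.

By Taylor's formula and Lemma 1,
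$$\psi=1+\mathrm iu\mathbb EX_1-\tfrac12u^2\mathbb EX_1^2+O(c_n\mathbb EX_1^2)=1+\frac{-\mathrm iu\kappa x-u^2\nu/2+o(1)}{n}.$$
Therefore $V_n\to\mathcal N(-\kappa x,\nu)$ in distribution. Here $\nu>0$, because $\omega_2\ge\omega_1^2$ by (A1) below and the Cauchy–Schwarz inequality. The limit has no atom at $0$, so (3) gives
$$\mathbb P\big(c_n^{-1}(\widehat\lambda-\lambda)\le x\big)\to\Phi(\kappa x/\sqrt\nu)=\Phi(x/\sigma),$$
where $\Phi$ is the standard normal distribution function. ∎

## 4. Examples

Each example satisfies all our assumptions except the one named, as well as the bandwidth conditions of [1]. In each, the conclusion of Theorem 2 fails. We take $\mathcal H=\mathbb R$, $s=t=0$ and $H'(v)=(1-|v|)_+$. In the first two, $K(v)=1-v$ on $[0,1]$.

We use two published facts, in this section only.

- Nondecreasing functions of independent variables are associated [14], and square-integrable associated variables satisfy (1) [15].
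- For fixed $m$, the row sums of a centred $m$-dependent triangular array, divided by their standard deviations, converge to $\mathcal N(0,1)$ under Lindeberg's condition [16, Theorem 1.1].

**Example 1 (without (H6)(ii)).** Let the $\xi_i$ be independent standard normal variables, and put
$$S_i=\xi_i,\qquad T_i=\max(\xi_{i-1},\xi_{i+1}),\qquad \theta_K=h=n^{-2/5}.$$
The sequence is associated and 2-dependent. The $S_i$ are independent, $T_i$ is independent of $S_i$ and has a smooth density, and $\phi\asymp h$.

Take $x_n=1$. Parts (a) and (b) of Lemma 1 still hold, since their proofs do not use (H6). For $j=2,3$,
$$n\operatorname{Cov}(X_1,X_j)=(h\phi)^{-1}\mathbb E[K_1K_jH_1'H_j']+o(1).$$
The event $\{\xi_0,\xi_3<-h,\ |\xi_1|,|\xi_2|<h/2\}$ has probability of order $h\phi$. On it $T_1=\xi_2$ and $T_2=\xi_1$, so $K_1K_2H_1'H_2'\ge1/16$. Hence $\liminf\operatorname{Var}V_n>\nu$. By (3) and the second fact,
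$$\mathbb P(\widehat\lambda\le\lambda+c_n)=\Phi\big(\kappa/\sqrt{\operatorname{Var}V_n}\big)+o(1),$$
which does not tend to $\Phi(1/\sigma)$.

**Example 2 (without (H8)).** Fix $0<\gamma<3/4$. Take independent pairs with $S_i$ uniform on $(-1,1)$ and $T_i=|S_i|^\gamma+\varepsilon_i$, where $\varepsilon_i$ is standard normal and independent of $S_i$. Then (H2) holds with $\gamma_1=\gamma$. Let $h=(n\log n)^{-1/6}$ and $\theta_K=\phi=h^2$.

For $x_n=0$ and $\mu=|S_1|^\gamma$,
$$\mathbb E[X_1\mid S_1]=c_nhK_1\{\Phi'(\mu)-\lambda\Phi(\mu)+O(h^2)\}.$$
As $\mu\to0$, $\Phi'(\mu)-\lambda\Phi(\mu)\sim-\lambda\Phi'(0)\mu$. So $-\mathbb EV_n$ is of order
$$c_n^{-1}\theta_K^\gamma=(\log n)^{-1/2}h^{2\gamma-3/2}\to\infty,$$
while $\operatorname{Var}V_n=O(1)$. By (3), $\mathbb P(\widehat\lambda\le\lambda)$ tends to $1$ instead of $1/2$.

**Example 3 (a jump kernel without the Hölder condition).** Let $K(v)=2-v$ on $[0,1]$. Take mutually independent variables $T_i$, $\zeta_{k,i}$ and $N_i$, the first two families standard normal, with $\mathbb P(N_i=k)=2^{-k}$ for $k\ge1$. Put
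$$r_k=e^{-\sqrt k},\qquad \eta_{k,i}=\operatorname{sign}\sum_{l=1}^{8^k}\zeta_{k,i+l},\qquad S_i=r_k+e^{-8^k}\eta_{k,i}\ \text{ on }\{N_i=k\}.$$
The $S_i$ are nondecreasing functions of the $-N_i$ and the $\zeta_{k,i}$. For $l\ge1$,
$$\operatorname{Cov}(S_0,S_l)\le\sum_{k:\,8^k>l}4^{-k}e^{-2\cdot8^k}\le e^{-2l}.$$
Thus (H5) holds. Also $\phi_s(r)\asymp2^{-\log^2r}$, so (H1) holds with $\beta_s=0$ on $[0,1)$, and $\omega_1=\omega_2=1$.

Let $k$ be the largest integer with $2^ke^{\sqrt k}\le n$, and take $\theta_K=h^2=r_k$. Then $\phi=\frac32\,2^{-k}$ and $n\phi\asymp e^{\sqrt k}$, which gives (H7). Condition (H6) holds because $S_i<r_k$ forces $N_i\ge k$.

Consecutive signs $\eta_{k,i}$ differ with probability $\pi^{-1}\arccos(1-8^{-k})=o(1/n)$. So, with probability tending to one, $\eta_{k,1}=\dots=\eta_{k,n}$. On that event, the indices with $S_i<r_k$ are those with $N_i>k$ if $\eta_{k,1}=1$, and those with $N_i\ge k$ otherwise. Their number is therefore $n\phi(\rho+o_P(1))$, where $\rho=1-\eta_{k,1}/3$. The same holds for $\sum_iK_i^q$, $q=1,2$, which exceeds that number by a nonnegative variable of mean $o(n\phi)$, by (A1).

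Take $x_n=x$. Given the covariates, the $X_i$ are independent and bounded by $Cc_n$. Their sum has conditional mean $-\kappa x\rho+o_P(1)$ and conditional variance $\nu\rho+o_P(1)$. By Lindeberg's theorem and (3), the normalized estimate converges to the mixture
$$\tfrac12\mathcal N(0,3\sigma^2/2)+\tfrac12\mathcal N(0,3\sigma^2/4).$$

## 5. Conclusion and Perspectives

Under (H1)–(H8), both the limit law and the almost complete rate of the hazard estimate follow from the sign of one sum. Terms of that sum within a logarithmic distance are rarely large together, and more distant terms are almost independent.

Quasi-association enters only through Lemma 2, so the proofs apply to any dependence condition that yields that lemma. Our results are pointwise in $(s,t)$ and concern deterministic bandwidths. Uniform versions, data-driven bandwidths and censoring are not treated here.

## Appendix A

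**Proof of Lemma 1.** The bound $|X_i|\le Cc_n$ is immediate. Write $R=d(s,S_1)$. For $q=1,2$, almost surely,
$$K_1^q=K^q(1)\mathbf 1_{\{R<\theta_K\}}-\int_0^1(K^q)'(u)\mathbf 1_{\{R<u\theta_K\}}\,du.$$
(The event $R=\theta_K$ matters only if $K(1)>0$, and it is then null by (H4).) As in [3], dominated convergence gives
$$\mathbb EK_1^q/\phi\to\omega_q.\tag{A1}$$

Fix a small $\delta>0$ with $[t-\delta,t+\delta]\subset\mathcal S$. Uniformly in $s'\in\mathcal N_s$,
$$\int_{|v|>\delta/h}H'(v)\{1+g^{s'}(t-hv)\}\,dv=O(h^2).\tag{A2}$$
For the term $1$, and for bounded densities, this is Chebyshev's inequality. Otherwise use $H'(v)\le Ch^3$ on this range and $\int g^{s'}(t-hv)\,dv=1/h$.

(a) For $F=g$ or $G$, $r\le\theta_K$ and $|z|\le\delta$,
$$F_r(t+z)+F_r(t-z)-2F^s(t)=O(\theta_K^{3/4}+z^2).\tag{A3}$$
Under the second alternative of (H8), combine its two bounds. Under the first, replace $F_r$ by $F^s$ using (H2), and apply Taylor's formula to $F^s$.

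A change of variables and Fubini's theorem give
$$\mathbb E[H_1'\mid R=r]=h\!\int\! H'(v)g_r(t-hv)\,dv,\qquad \mathbb E[H_1\mid R=r]=\int\! H'(v)G_r(t-hv)\,dv.$$
Since $H'$ is even, (A2), (A3) and (2) show that the two integrals are $g^s(t)+o(c_n)$ and $G^s(t)+o(c_n)$, uniformly in $r\le\theta_K$. Hence
$$n\mathbb EX_1=\frac{\mathbb EK_1}{c_n\phi}\big\{g^s(t)-y(1-G^s(t))+o(c_n)\big\}=\frac{\mathbb EK_1}{\phi}\big\{-x_n(1-G^s(t))+o(1)\big\}.$$
Now apply (A1).

(b) By (H2), (A2) and dominated convergence, uniformly for $d(s,s')\le\theta_K$,
$$\mathbb E[H_1'^2\mid S_1=s']=h\int H'(v)^2g^{s'}(t-hv)\,dv=h\Big\{g^s(t)\int H'^2+o(1)\Big\}.$$
So $\mathbb E[K_1^2H_1'^2]/(h\phi)\to\nu$ by (A1). The remaining part $hyK_1(1-H_1)$ of $X_1/c_n$ has second moment $O(h^2\phi)=o(h\phi)$, and does not affect the limit.

(c) We have $|X_i|\le Cc_nK_i(H_i'+h)$. By (H6),
$$n\mathbb E|X_iX_j|\le\frac{C}{h\phi}\big\{\mathbb E[K_iK_jH_i'H_j']+h\,\mathbb E[K_iK_j]\big\}=o(1/\log n)+O(\phi).$$
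The computation in (a) gives $\mathbb E[K_1H_1']=O(h\phi)$, so $n(\mathbb E|X_1|)^2=O(h\phi)$. Finally, $\phi\log n\to0$ by (2). ∎

**Proof of Lemma 2.** Suppose $K(1)=0$. By (2), $X_i$ is a Lipschitz function of $Z_i$, with constant $O(\theta_K^{-1}+h^{-1})=O(n)$. By (1) and (H5), the covariance is at most $CM^2n^4e^{-am}$. Take $m=\lceil(B+4)a^{-1}\log n\rceil$.

Suppose $K(1)>0$. Let $\gamma$ be a Hölder exponent of $\phi_s$, and put $p=(B+1)/\gamma$. Replace $K(v)$ on $[0,1]$ by $K(v)\min\{1,n^p(1-v)\}$. The probability that this alters any of $X_1,\dots,X_n$ is at most
$$n\{\phi_s(\theta_K)-\phi_s((1-n^{-p})\theta_K)\}=O(n^{-B}).$$
So the covariance changes by $O(M^2n^{-B})$. The new variables have Lipschitz constants $O(n^{p+1})$, and the first argument applies with $B+2p+4$ in place of $B+4$. ∎

## Appendix B

**Proof of Lemma 3.** We use a Lindeberg-type recursion, with a bounded substitute for the exponential function. Fix a sign and put $Y_i=\pm(X_i-\mathbb EX_i)$. Let $W_j=Y_1+\dots+Y_j$, with $W_j=0$ for $j\le0$. Put
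$$\tau=\sqrt{\log n},\qquad f(w)=\frac1{1+e^{\tau(b\tau-w)}}.$$
Then $0<f<1$, $0\le f'\le\tau f$ and $|f''|\le\tau^2f$. In particular $f(w+z)\le e^{\tau|z|}f(w)$.

Take $m$ from Lemma 2 with $B=b+2$. By (H7), $\tau mc_n\to0$. Hence $|f''|\le2\tau^2f(W_{j-2m})$ on the smallest interval containing $W_{j-2m},\dots,W_j$. Expanding $f$ at $W_{j-1}$, and then replacing $f'(W_{j-1})$ by $f'(W_{j-m})$, we obtain
$$f(W_j)-f(W_{j-1})\le f'(W_{j-m})Y_j+2\tau^2f(W_{j-2m})\sum_{j-m<i\le j}|Y_iY_j|,$$
where only indices $i\ge1$ occur.

Lemma 2, with $M=O(\log n)$, factorizes the expectations of $f'(W_{j-m})\cdot Y_j$ and of each $f(W_{j-2m})\cdot|Y_iY_j|$. The total error is $O(n^{1-B})$. Moreover $\mathbb EY_j=0$, and Lemma 1 gives
$$\sum_{j-m<i\le j}\mathbb E|Y_iY_j|\le\mathbb EX_1^2+3m\Delta_n=\frac{\nu+o(1)}n.$$
So $a_j=\max_{0\le i\le j}\mathbb Ef(W_i)$ satisfies
$$a_j\le\Big(1+\frac{(2\nu+1)\log n}{n}\Big)a_{j-1}+Cn^{1-B},\qquad a_0\le n^{-b}.$$
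Iterating, $a_n\le n^{2\nu+1}(n^{-b}+Cn^{2-B})=O(n^{-2})$. Since $f\ge1/2$ on $[b\tau,\infty)$, we have $\mathbb P(W_n\ge b\tau)\le2a_n$ for either sign. ∎
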